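\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exactly Optimal Energy Harvesting from\\ Three Markov Channels Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless node draws ambient energy from independent finite Markov chains that it cannot influence. In each time-slot it sleeps or harvests one channel, and a harvest reveals the state of that channel exactly. For one channel with two states, Zou, Gidmark, Charalambous and Johansson found an explicit optimal policy. They proposed three extensions of the model: more energy levels, a battery, and several channels. We study whether these extensions can be solved exactly when all parameters are known and rational.

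For every rational discount factor in $(0,1)$, we construct one fixed three-channel system in which no optimal policy is computable. Comparing the optimal value of three channels with a rational number is undecidable for discounted reward, and for average reward even when the chains are irreducible. For one channel and a battery of unlimited capacity, the same comparison is undecidable for the probability of charging without bound and never running empty. For one channel with discounted reward and no battery, deciding whether harvesting is worthwhile is equivalent to the Positivity Problem for linear recurrences. The constructions use many states and periodic timing, and all but the average-reward one use transient states. The results concern exact optimality and do not rule out approximation.
\end{abstract}

\section{Introduction}

A node powered by ambient radio frequency energy spends energy whenever it tries to collect some, and it learns nothing about the source while asleep. Zou \emph{et al.}~\cite{zou} model the source as a two-state Markov chain. When the chain is known and positively correlated, they show that the best way to harvest is to continue after a success and to sleep for a fixed time after a failure. As further work they propose chains with many levels, a model of the battery, and several channels. The last extension is the \emph{restless Markov bandit}, in which independent chains evolve on their own and the player sees and collects the state of the one it plays.

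Exact solutions have been found for special cases. They include the optimality of myopic sensing for identical, positively correlated two-state channels~\cite{ahmad} and closed-form Whittle indices for two-state channels~\cite{liuzhao}. Myopic or threshold policies are also optimal for multi-state chains under additional conditions~\cite{ouyang,krishna}. Ortner \emph{et al.}~\cite{ortner} showed that index policies are not optimal in general. This leaves open whether some richer rule, or at least some algorithm, always gives an optimal policy.

The known hardness results do not answer this question. The PSPACE-hardness theorem of~\cite{pt} concerns fully observed restless bandits, which are finite Markov decision processes and can be solved exactly. Partially observable Markov decision processes are undecidable~\cite{madani}, but the proofs let the actions drive a hidden automaton. A harvesting node drives nothing, and all it knows about a channel is the last observed state and the age of that observation. Several questions on Markov chains and decision processes, including processes with one counter, are at least as hard as the Positivity Problem for linear recurrences~\cite{akshay,piribauer}. The decidability of that problem is a long-standing question~\cite{ow}. To our knowledge, no undecidability result was known for restless Markov bandits whose states are observed when played.

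We prove the following for known, rational parameters.
\begin{itemize}
\item With one channel and discounted reward, deciding whether harvesting is worthwhile is equivalent to the Positivity Problem. Channels with at most five states can be solved exactly (Proposition~\ref{prop:one}).
\item With three channels there is no general exact solution.
\begin{enumerate}
\item For discounted reward, there is a fixed system in which no optimal policy is computable, and the value of this system cannot be compared with a rational number for given initial distributions (Theorem~\ref{thm:disc}). Every rule that a computer can evaluate is therefore strictly suboptimal, including rules designed for this one system.
\item For average reward, the comparison is undecidable for irreducible, periodic chains (Theorem~\ref{thm:avg}). Such systems belong to the model of~\cite{ortner}.
\end{enumerate}
\item With a battery of unlimited capacity, one channel suffices for undecidability (Theorem~\ref{thm:bat}).
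\end{itemize}

The proofs start from Hilbert's tenth problem~\cite{mat}. The age of one channel, or the battery level, selects a point in a cube. Each sleeping time chosen by the node tests whether two coordinates of this point encode an integer. In the three-channel systems, the remaining channel makes these two quantities interact, although the channels are independent.

Several ingredients come from earlier work. Hilbert's tenth problem was applied to products of powers of stochastic matrices in~\cite{bell}. Sweeping many variables by oscillating functions of one variable goes back to Richardson~\cite{richardson}. The simulation of signed matrices by stochastic ones is standard~\cite{turakainen,akshay}. The influence of subdominant roots on optimal play in ruin problems was studied in~\cite{berger}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:one} treats one channel. Section~\ref{sec:stop} encodes Diophantine equations in a stopping problem. Sections~\ref{sec:three} and~\ref{sec:bat} realize this encoding with three channels and with a battery, and Section~\ref{sec:end} concludes.

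\section{System Model}\label{sec:model}

A \emph{channel} is a finite Markov chain with a rational transition matrix, a rational initial distribution, and a rational reward $r(s)$ for each state $s$. The reward is the net energy of a harvest and may be negative. The channels are independent and move once per slot, whatever the node does.

In each slot the node may sleep, which earns $0$ and reveals nothing. Alternatively it may harvest one channel, which earns the reward of the current state and reveals that state. A policy maps the observed history to a distribution over these actions. It is \emph{computable} if a Turing machine can evaluate the action probabilities to any requested precision.

Let $R_j$ be the reward in slot $j$. We consider the criteria
\[
V_\gamma\triangleq\sup_\pi\E_\pi\sum_{j\ge0}\gamma^jR_j,\qquad
V_{\rm avg}\triangleq\sup_\pi\liminf_{N\to\infty}\frac1N\E_\pi\sum_{j<N}R_j ,
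\]
where $\gamma\in(0,1)$ is rational. For integer rewards and an initial energy $E_0$, let $E_N=E_0+\sum_{j<N}R_j$ and
\[
V_{\rm bat}\triangleq\sup_\pi\PR_\pi\big(E_N>0\text{ for all }N,\text{ and }E_N\to\infty\big).
\]
The first criterion is that of~\cite{zou}. The third is the unlimited-capacity counterpart of the full-charge probability considered there.

\begin{remark}
Sleeping is the same as playing an arm with one state. After an affine change of the rewards, three channels form a four-armed restless Markov bandit with rewards in $[0,1]$.
\end{remark}

\begin{remark}
For discounted reward an optimal policy always exists~\cite{puterman}. An $\epsilon$-optimal policy can be computed by truncating the horizon.
\end{remark}

A \emph{linear recurrence sequence} (LRS) is a sequence $u(n)=aA^{n-1}b$, $n\ge1$, with a rational matrix $A$ and rational vectors $a,b$. Sums and products of LRS are LRS. Examples are rational polynomials, rational geometric sequences, and $\cos n\omega$ and $\sin n\omega$ when $\cos\omega$ and $\sin\omega$ are rational. The \emph{Positivity Problem} asks whether a given LRS is nonnegative for all $n$.

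\section{A single channel with many energy levels}\label{sec:one}

\subsection{Frames and tickets}

Our constructions group the slots into \emph{frames} of $L$ slots, numbered $t=1,2,\dotsc$. The position within the frame is part of the state. Under discounting we specify \emph{nominal} rewards. The actual reward at position $j\in\{0,\dotsc,L-1\}$ is $\gamma^{-j}$ times the nominal one, so all slots of frame $t$ have weight $\Gamma^{t-1}$, where $\Gamma\triangleq\gamma^L$.

Every reward that we do not specify is $-M$, for a large constant $M$. A \emph{pair} consists of two consecutive slots, one of which is declared \emph{good} by an independent fair coin. A coin is part of the channel state from the slot at which it is drawn until its pair has passed.

A channel \emph{issues tickets} as follows. Each frame ends with a \emph{closing pair}, whose good slot pays $1$. The first closing coin is drawn in the first slot, and each later one is drawn at the start of the preceding closing pair. A node \emph{holds a ticket} if it knows the coin of the coming closing pair. It can then harvest the good slot, learn the next coin, and continue in this way. A ticket is thus worth
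\[
\tau=1+\Gamma\tau=1/(1-\Gamma)
\]
in nominal units of the current frame. A second ticket adds nothing.

\subsection{Equivalence with the Positivity Problem}

\begin{prop}\label{prop:one}
Fix a rational $\gamma\in(0,1)$. For one channel, deciding whether $V_\gamma>0$ is Turing equivalent to the Positivity Problem. Given an oracle for that problem, one can compute an optimal policy and the value $V_\gamma$, which is rational. No oracle is needed if the channel has at most five states.
\end{prop}

\begin{IEEEproof}
Let $V(x)$ be the optimal future reward just after observing $x$. We treat the initial distribution as the transition row of an extra state. Then $V$ is the unique fixed point of the contraction
\[
V(x)=\max\Big\{0,\ \sup_{n\ge1}\gamma^n\big(P^n(r+V)\big)(x)\Big\}.
\]
The terms tend to zero, so a positive supremum is attained. Hence some table $x\mapsto n(x)\in\{1,2,\dotsc,\infty\}$ of delays is optimal.

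Enumerate the tables. The value $W$ of a table solves a rational linear system. It equals $V$ if and only if, for every $x$,
\[
W(x)\ge0\quad\text{and}\quad W(x)-\gamma^n\big(P^n(r+W)\big)(x)\ge0\ \text{ for all }n .
\]
The oracle decides this, and the search terminates. If $W(x)>0$, only a computable number of values of $n$ need checking. If $W(x)=0$, the order of the recurrence is at most the number of states of the channel. Positivity is decidable up to order five~\cite{ow}.

Conversely, let $u$ be an LRS. Lemma~\ref{lem:embed}, at the end of this section, gives a chain $X_t$ and a function $g$ with $\E g(X_t)=\nu^tu(t)$, where $\nu>0$. Build a channel that issues tickets and moves $X_t$ once per frame. A frame consists of an entry slot and the closing pair. The entry slot pays $-\tau-\delta g(X_t)$, where $\delta>0$ and $|\delta g|\le1/2$.

For large $M$, guessing a closing coin is worse than sleeping forever. After one entry the node holds a ticket, and further entries only lose energy. A first entry in frame $t$ is therefore worth $-\delta\Gamma^{t-1}\nu^tu(t)$. So $V_\gamma>0$ if and only if some $u(t)$ is negative.
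\end{IEEEproof}

\begin{lem}\label{lem:embed}
Given LRS $u_1,\dotsc,u_J$, one can compute $\nu_0>0$ and a finite set with the following property. For all rational $\nu_1,\dotsc,\nu_J\in(0,\nu_0]$, one can compute a rational Markov chain $(X_n)_{n\ge1}$ on this set and rational-valued functions $g_j$ such that
\[
\E g_j(X_n)=\nu_j^nu_j(n).
\]
The chain is almost surely absorbed in a state $\dagger$ at which all $g_j$ vanish.
\end{lem}

\begin{IEEEproof}
Write $u_j(n)=a_jA_j^{n-1}b_j$ with $a_j\ne0$. Let $a$ be the concatenation of the $a_j$, scaled to have $\ell_1$ norm one. Let $A$ be block diagonal with blocks $\nu_jA_j$. Choose $\nu_0$ so that its absolute row sums are at most $1/2$.

The states are $(i,+)$, $(i,-)$ and $\dagger$. Start at $(i,\operatorname{sign}a_i)$ with probability $|a_i|$. Move from $(i,\sigma)$ to $(i',\sigma\operatorname{sign}A_{ii'})$ with probability $|A_{ii'}|$, and to $\dagger$ otherwise. By induction,
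\[
\PR(X_n=(i,+))-\PR(X_n=(i,-))=(aA^{n-1})_i .
\]
Each $\nu_j^nu_j(n)$ is a fixed rational combination of these coordinates, which defines $g_j$.
\end{IEEEproof}

\section{Diophantine equations as a stopping problem}\label{sec:stop}

\subsection{Formulation}

In a \emph{stopping problem}, the states of a finite Markov chain $(Y_t)$ are divided into stop states and continuation states. At each time $t\ge1$ an observer may \emph{look}, which reveals $Y_t$. If it sees a stop state $y$, the problem ends with payoff $w_y(t)$. Stop states that pass unseen have no effect. If the problem never ends, the payoff is $0$.

For a given $k$, choose $2k$ distinct primes congruent to $1$ modulo $4$, and factor them in $\mathbb Z[\mathrm i]$ as $\pi_j\bar\pi_j$. Define $\omega_j$ by $\exp(\mathrm i\omega_j)=\pi_j/\bar\pi_j$, so that $\cos\omega_j$ and $\sin\omega_j$ are rational. Let
\[
z(t)\triangleq(\cos t\omega_1,\dotsc,\cos t\omega_{2k})\in[-1,1]^{2k}.
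\]
We write a point of this cube as $z=(z_1,\dotsc,z_k)$ with $z_i=(z_{i,1},z_{i,2})$.

For $\lambda\in(0,1/2]$, we encode a positive integer $n$ by the point $v_n\triangleq(\lambda^n,n\lambda^n)$. Let $\Lambda\triangleq\{0,v_1,v_2,\dotsc\}$ and $\Delta(z)\triangleq\dist(z,\Lambda^k)^2$, with Euclidean distance. Completing the square gives
\begin{equation}\label{eq:beta}
\beta_i(z)\triangleq\sup_{n\ge1}\big(2z_i\cdot v_n-|v_n|^2\big)=|z_i|^2-\dist(z_i,\Lambda)^2\ge0,
\qquad \sum_i\beta_i(z)=|z|^2-\Delta(z).
\end{equation}
Thus optimizing a delay $n$ measures how far $z_i$ is from encoding an integer.

\subsection{An uncomputable decision}

Fix disjoint recursively enumerable sets $I_0,I_1\subset\{2,3,\dotsc\}$ such that no decidable set contains $I_0$ and is disjoint from $I_1$~\cite{rogers}. Neither $I_0$ nor $I_0\cup I_1$ is then decidable. Every recursively enumerable set is Diophantine~\cite{mat}. Hence there are $k$ and integer polynomials $D_0,D_1$ such that $e\in I_j$ if and only if $D_j(e,n_1,\dotsc,n_k)=0$ has a solution in positive integers.

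Lemma~\ref{lem:dio}, at the end of this section, turns $D_j$ into a function $\Phi_j(e,z)$. This function is $2^{-e}$ times a rational polynomial, and it exceeds $\Delta(z)$ somewhere on the sequence $z(t)$ exactly when $e\in I_j$.

\begin{prop}\label{prop:stop}
There are a finite state space, with continuation states including $o$ and $f$, and bounded LRS $b_1,\dotsc,b_J$ such that the following holds. For every rational $\rho\in(0,1/2]$ there is a stopping problem on this space, with rational transition probabilities, in which:
\begin{enumerate}
\item each $w_y(t)$ is $\rho^t$ times a rational combination of the $b_j(t)$;
\item $Y_0=o$, the state $o$ moves to $o$ or $f$ with equal probabilities, and neither state is visited after $f$;
\item every state other than $o$ moves to a stop state with probability at least $1/2$;
\item after seeing $f$ at time $e-1$, looking at time $e$ is strictly better than not looking if $e\in I_0$, and strictly worse if $e\in I_1$. The value at this point is positive if $e\in I_0\cup I_1$ and zero otherwise.
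\end{enumerate}
\end{prop}

\begin{IEEEproof}
Write $n=t-s$, and consider a function
\begin{equation}\label{eq:tail}
F(s,t)=\rho^t\sum_j\nu_j^nu_j(n)b_j(t),
\end{equation}
where the $u_j,b_j$ are LRS and the $\nu_j$ are small. Take the chain of Lemma~\ref{lem:embed} and make each of its states $x$ a stop state with payoff $\rho^t\sum_jg_j(x)b_j(t)$. If this chain is entered at time $s+1$, its mean payoff at time $t$ is $F(s,t)$. We call it a \emph{tail with mean $F$}.

Let $\mu\le1/(2k+2)$ be a small positive rational and put $\lambda=\rho\mu$. The continuation states are $o$, $f$, $d$ and $k$ states called \emph{cards}. Apart from the tails, the stop states are $d'$, a \emph{relay}, $k$ \emph{anticards} and an absorbing state $\dagger$, all with payoff $0$. The transitions from $o$ are as in item 2. The others are listed below, and any remaining probability goes to $\dagger$.
\begin{itemize}
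\item Card $i$ enters a tail with mean
\begin{equation}\label{eq:card}
F_i(s,t)=\rho^s\big(2z_i(s)\cdot v_n-|v_n|^2\big).
\end{equation}
Anticard $i$ enters a tail with mean $-F_i$.
\item The relay moves to itself, to each card and to each anticard with probability $\mu$ each.
\item The state $d$ moves to the relay, to each card and to each anticard with probability $\mu$ each. With probability $\mu$ it enters a tail with mean $\rho^t\mu^{n-1}\big(\Phi_0(s,z(t))-|z(t)|^2\big)$.
\item The state $d'$ enters a tail with mean $\rho^t\mu^n\big(\Phi_1(s,z(t))-\Phi_0(s,z(t))\big)$.
\item The state $f$ moves to $d$ or $d'$ with equal probabilities.
\end{itemize}

These means have the form~\eqref{eq:tail}. Indeed,
\[
F_i(s,t)=\rho^t\Big[2\mu^n\big(z_{i,1}(t-n)+n\,z_{i,2}(t-n)\big)-(\rho\mu^2)^n(1+n^2)\Big],
\]
and the addition formula for the cosine separates $t$ from $n$. In the other two means, substitute $s=t-n$ and expand. The resulting $u_j$ and $b_j$ do not depend on $\rho$, so neither the state space nor the choice of $\mu$ does. The $b_j$ are bounded, since every power of $t$ comes with the factor $2^{-t}$. This proves items 1--3.

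We now work backwards. After card $i$ is seen at time $s$, the next look ends the problem. By~\eqref{eq:beta} and~\eqref{eq:card}, the card is worth $\rho^s\beta_i(z(s))$.

Suppose that $Y_e=d$ and that the next look is at time $t=e+n$. The tails of earlier cards and anticards cancel. Each card is present with probability $\mu^n$. The look is therefore worth
\[
\rho^t\mu^n\Big(\Phi_0(e,z(t))-|z(t)|^2+\sum_i\beta_i(z(t))\Big)
=\rho^t\mu^n\big(\Phi_0(e,z(t))-\Delta(z(t))\big).
\]
Define
\[
G_j(e)\triangleq\sup_{t>e}\rho^t\mu^{t-e}\big(\Phi_j(e,z(t))-\Delta(z(t))\big).
\]
This is nonnegative because the terms tend to zero. By Lemma~\ref{lem:dio}, it is positive exactly when $e\in I_j$.

Suppose finally that $f$ is seen at time $e-1$. Looking at time $e$ reveals $d$ or ends the problem with payoff $0$, so it is worth $G_0(e)/2$. If the observer does not look at time $e$, its next look averages over $d$ and $d'$, and the tail of $d'$ replaces $\Phi_0$ by $\Phi_1$. Not looking is thus worth $G_1(e)/2$. Item 4 follows because $I_0$ and $I_1$ are disjoint.
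\end{IEEEproof}

\begin{lem}\label{lem:dio}
For every integer polynomial $D(e,n_1,\dotsc,n_k)$ there is a function $\Phi(e,z)$, equal to $2^{-e}$ times a rational polynomial, with the following properties for all $\lambda\in(0,1/2]$ and $e\ge1$. If $D(e,\cdot)$ has no zero in positive integers, then $\Phi(e,z)\le\Delta(z)$ on the whole cube. Otherwise $\Phi(e,z(t))>\Delta(z(t))$ for infinitely many even $t$.
\end{lem}

\begin{IEEEproof}
Let $Z=(z_{1,1}\cdots z_{k,1})^\ell$, where $\ell\ge\max\{1,\deg D\}$. Then
\[
H=Z\cdot D\Big(e,\frac{z_{1,2}}{z_{1,1}},\dotsc,\frac{z_{k,2}}{z_{k,1}}\Big)
\quad\text{and}\quad\Psi=Z^2-H^2
\]
are polynomials. If some $z_i=0$, then $\Psi=-H^2\le0$. At the point $(v_{n_1},\dotsc,v_{n_k})$ we have $\Psi=Z^2(1-D(e,n)^2)$ with $Z>0$. So $\Psi(e,\cdot)$ is positive somewhere on $\Lambda^k$ exactly when $D(e,\cdot)$ has a zero.

Let $B(e)$ be a polynomial that bounds $|\Psi|$ and $|\nabla_z\Psi|$ on the cube. Choose an integer $C$ with $B(e)^3\le C2^e$ for all $e\ge1$, and put $\Phi=2^{-e}\Psi^3/C$.

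If there is no zero, then $\Psi(e,z)\le B(e)\dist(z,\Lambda^k)$. Wherever $\Psi>0$, this gives $\Psi^3\le B(e)^3\Delta(z)$. Hence $\Phi\le\Delta$ everywhere.

If there is a zero, then $\Phi-\Delta$ is positive at a point of $\Lambda^k$, and so on a nonempty open subset of the cube. By unique factorization in $\mathbb Z[\mathrm i]$, the numbers $\pi_j/\bar\pi_j$ are multiplicatively independent. Thus $2\pi,\omega_1,\dotsc,\omega_{2k}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $z(t)$ visits this open set for infinitely many even $t$.
\end{IEEEproof}

\section{Optimal harvesting from three channels}\label{sec:three}

\subsection{Construction of the channels}

Channel 2 will run the chain $Y_t$ of a stopping problem. Channel 3 will run a second chain $X_t$, the \emph{clock}, whose distribution supplies the time-dependent payoffs as long as the node does not observe it. The node must therefore leave channel 3 alone until it sees a stop state $y$ on channel 2, and then harvest it in a slot determined by $y$. Channel 1 enforces this by competing for the same slots.

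First split every stop state into two copies, chosen by a fresh coin at each visit. Each stop state then has conditional probability at most $1/2$ given the past. Let $m$ be the resulting number of stop states.

A frame consists of a \emph{read slot}, one \emph{block} for each stop state $y$, and a closing pair. A block consists of a \emph{signal slot}, an \emph{entry slot} and a pair. The chains $Y_t$ and $X_t$ move at the start of the frame. The nominal rewards are as follows.
\begin{itemize}
\item \emph{Channel 1} pays $0$ in each signal slot. There it draws a coin for the pair of the block, whose good slot pays $2$.
\item \emph{Channel 2} pays $-5/4$ in the read slot if $Y_t$ is a stop state, and $0$ otherwise. If $Y_t$ is a stop state $y$, it also pays $3$ in the signal slot of block $y$.
\item \emph{Channel 3} issues tickets. In the entry slot of block $y$ it pays $-3/4-\tau+\delta g_y(X_t)$. There it draws its own coin for the pair of the block, whose good slot pays $1$.
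\end{itemize}
The functions $g_y$ and the number $\delta>0$ are chosen below. To \emph{read} is to harvest channel 2 in the read slot. To \emph{enter} is to harvest channel 3 in an entry slot, which yields a ticket.

We call the play \emph{regular} if it obeys the following rules and sleeps in all other slots.
\begin{enumerate}
\item Without a ticket, the node may read. With a ticket, it does not read, and it harvests the good slot of the closing pair.
\item If it has read the stop state $y$ in this frame, then in block $y$ it takes the reward $3$, enters, and harvests the good slot of channel 3.
\item In every other block it harvests channel 1 in the signal slot and in its good slot.
\end{enumerate}
The only freedom in regular play is when to read. Lemma~\ref{lem:frame}, at the end of this section, shows that for $\delta=0$ all these choices are equally good and departures from the rules are costly.

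\subsection{Discounted reward}

\begin{thm}\label{thm:disc}
For every rational $\gamma\in(0,1)$ there are three channels for which no policy that attains $V_\gamma$ is computable.

Moreover, let the transition matrices and rewards of these channels be fixed, and let the initial distributions be the input. Then for a fixed rational number $c$ it is undecidable whether $V_\gamma>c$, and no algorithm always returns an optimal first action.
\end{thm}

\begin{IEEEproof}
Use the stopping problem of Proposition~\ref{prop:stop}. The numbers $m$, $L=4m+3$ and $\Gamma=\gamma^L$ do not depend on $\rho$. Choose $\rho$ so small that Lemma~\ref{lem:embed} applies to $b_1,\dotsc,b_J$ with all $\nu_j=\rho/\Gamma$. This gives a clock $X_t$ and functions $g_y$ with
\[
\E g_y(X_t)=\Gamma^{-t}w_y(t).
\]
We make one addition to the construction. The read slot pays $1$ when $Y_t\in\{o,f\}$, and regular play must read in every frame until it has seen $f$.

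\emph{Optimal policies are regular.} First let $\delta=0$, and sum the gains of Lemma~\ref{lem:frame} with weights $\Gamma^t$. From the start of any frame, no policy can expect more than $2m/(1-\Gamma)$, plus $\tau$ if it holds a ticket, plus the expected discounted number of remaining visits to $\{o,f\}$. After a regular past, every regular continuation attains this bound.

A first irregular action loses at least $1/8$, in nominal units of its frame. An omitted reading after $o$ loses $1$. A regular node holds a ticket only after the chain has left $o$, so a reading with a ticket finds a stop state with probability at least $1/2$. This case and all the others are covered by Lemma~\ref{lem:frame}.

Now fix a rational $\delta>0$ with $\delta m\max|g_y|/(1-\Gamma)\le1/20$. The terms containing $\delta$ change the value of any continuation by at most $1/20$. Since $2/20<1/8$, a first irregular action is still strictly worse than regular play. So every optimal policy is almost surely regular.

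\emph{Regular policies play the stopping problem.} A regular policy enters at most once, in block $Y_T$ of the first frame $T$ in which it reads a stop state. It has not observed channel 3 before then, so $(T,Y_T)$ is independent of the clock. Its value is therefore a constant that does not depend on the policy, plus
\[
\delta\,\Gamma^{-1}\,\E\big[w_{Y_T}(T);\,T<\infty\big].
\]
The observations of channel 1 serve only as independent randomization. Hence the readings of an optimal policy are optimal looks, after every history of positive probability that has revealed $f$.

\emph{Conclusion.} For $e\ge2$, consider the regular history of $e-1$ frames in which $f$ is read in the last frame and the first slot of every pair is good for channel 1. This history is computable from $e$, and it has positive probability under every regular policy. By Proposition~\ref{prop:stop}, an optimal policy reads in frame $e$ with probability $1$ if $e\in I_0$, and with probability $0$ if $e\in I_1$. Computing this probability to within $1/4$ would give a decidable set that separates $I_0$ from $I_1$, which is impossible.

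For the second claim, start the system in frame $e$. Give the clock the distribution of $X_e$, and give $Y_e$ its distribution conditional on $Y_{e-1}=f$. These distributions are rational and computable from $e$. The value exceeds $c=2m/(1-\Gamma)$ exactly when $e\in I_0\cup I_1$. An optimal first action would again separate $I_0$ from $I_1$.
\end{IEEEproof}

\subsection{Average reward with irreducible chains}

Under the average criterion the stopping problem has to be played repeatedly. The stop state that ends one play then carries information that is useful in the next. We arrange for the value of this information to be an explicit rational number, and we add it to the price of reading.

\begin{thm}\label{thm:avg}
Given three irreducible, possibly periodic, channels and a rational number $c$, it is undecidable whether $V_{\rm avg}>c$.
\end{thm}

\begin{IEEEproof}
Given $e$, let $\Phi(z)=\Phi_0(e,z)$. We construct a system with $V_{\rm avg}>c$ exactly when $e\in I_0$. Here $\Gamma=\tau=1$. A \emph{round} consists of three frames, numbered $0,1,2$, and only the last has a closing pair. The clock and the tails move at the start of each round. As before, $\rho$ and $\mu$ are small rationals and $\lambda=\rho\mu$.

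\emph{Channel 2.} At the start of each round, the chain $Y$ \emph{restarts} with probability $1/2$. It then takes one of $2k+1$ equally likely labels: a card, an anticard, or $*$. It also draws a fair sign $\chi$, which it keeps until the next restart. For a card, $\chi$ is drawn only after frame $0$.

In later rounds without a restart, card $i$ runs through a tail with mean $2^nF_i$, where $F_i$ is given by~\eqref{eq:card}. Anticard $i$ runs through a tail with mean $-2^nF_i$, and $*$ is followed by $\dagger$. The factor $2^n$ offsets the probability $2^{-n}$ of no restart.

The state of $Y$ includes $\chi$, once drawn, and the frame number. The only continuation states are the cards in frame $0$ of their restart round. Choose a rational $B$ such that all tail payoffs at time $t$ have absolute value at most $B\rho^t/4$. The payoffs $w_y(t)$ are as follows.
\begin{itemize}
\item In frame $0$, the label $*$ pays $\rho^t\big(\Phi(z(t))-|z(t)|^2\big)$, and other stop states pay $0$.
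\item In frame $j\in\{1,2\}$, a state pays $(-1)^j\chi B\rho^t$, plus its tail payoff if it belongs to a tail.
\end{itemize}

\emph{Channel 3.} At the start of each closing pair, a fair coin decides whether the clock restarts in the next round. If it does, a fair sign is drawn, which multiplies all $g_y$ until the following restart. If the outcome is a restart with sign $+$, the good slot pays $1$ and the next closing coin is drawn only after the pair. We then say that the ticket \emph{expires}. Otherwise the good slot pays $0$ and the ticket is passed on as before.

Number the rounds after an expiry by $t=1,2,\dotsc$. For small $\rho$, Lemma~\ref{lem:embed} gives a clock for which $g_y$ has mean $2^{t-1}w_y(t)$ if there is no further restart. Further restarts contribute zero, by symmetry of the sign. So $g_y$ has mean $w_y(t)$ for a node that saw the expiry and has not harvested channel 3 since.

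Channels 2 and 3 can reach a restart from every state, and we keep only the states reachable from a restart. Channel 1 consists of a cyclic position and fresh coins. All three chains are therefore irreducible.

\emph{The stopping problem after an expiry.} Suppose that channel 2 was last seen in the stop state $y$, $n\ge1$ rounds before round $1$. For a look in frame $1$ or $2$, paths on which $Y$ has since restarted contribute zero, because cards cancel anticards and the new sign is fair. Consider round $t$. In the frame with $(-1)^j\chi=1$, a look is worth between $3/4$ and $5/4$ times $2^{-(n+t-1)}B\rho^t$. In the other frame its value is negative. The best of all these looks is thus in round $1$. Denote its value by $U_y(n)>0$.

Looks in frames $1$ and $2$ give card $i$, seen in round $s$, the value $\rho^s\beta_i(z(s))$. With these card values, a look in frame $0$ of round $t$ is worth
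\begin{equation}\label{eq:framezero}
\frac{\rho^t\big(\Phi(z(t))-\Delta(z(t))\big)}{4k+2},
\end{equation}
whatever was seen before. If $e\notin I_0$, this is never positive. The nonnegative values just assigned then satisfy the optimality inequalities, so the value of the stopping problem is exactly $U_y(n)$. If $e\in I_0$, then~\eqref{eq:framezero} is positive for some $t$. Choosing a nearly optimal finite delay for each card gives a plan that ends within a bounded time and has a mean payoff $\eta>0$, independent of $y$ and $n$.

After an entry, the number $n$ is geometric with parameter $1/4$ and independent of channel 2. Since $U_y$ is a bounded LRS, the mean
\[
\kappa_y\triangleq\sum_{n\ge1}\tfrac14\big(\tfrac34\big)^{n-1}U_y(n)
\]
is a computable rational number. We complete the construction by letting the read slot pay $-5/4-\delta\kappa_y$ in the stop state $y$. Let $c$ be $6m$ divided by the number of slots in a round.

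\emph{Accounting.} Let $\mathcal I$ be the number of the first $N$ frames that contain an irregular action. Every reading finds a stop state with probability at least $1/2$. By Lemma~\ref{lem:frame}, the expected reward of these $N$ frames without the terms in $\delta$ is at most
\begin{equation}\label{eq:zero}
2mN+O(1)-\tfrac18\E\mathcal I ,
\end{equation}
and it equals $2mN+O(1)$ for regular play.

A \emph{cycle} starts whenever the node reads a stop state $y$ without a ticket. It ends with the frame of the next such reading. Its \emph{balance} is $-\kappa_y$, plus the value of $g$ collected by an entry in the block named by that next reading, if there is one.

Suppose that $e\notin I_0$. Under regular play, the balance has conditional mean at most $-\kappa_y+\E U_y(n)=0$ at the start of the cycle. For an arbitrary policy, compare the cycle with the one obtained by playing regularly from its first irregular action on. The two balances differ by a bounded amount, and only if the cycle meets an irregular frame. Each frame meets at most two cycles. Apart from the first entry, terms in $\delta$ that belong to no balance occur only in irregular frames. Continuing regularly after frame $N$ changes the sum of the balances by $O(1)$.

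The terms in $\delta$ therefore have expected sum at most $\delta C'(1+\E\mathcal I)$, where $C'$ is computable from $m$, $\max|g_y|$ and $\max\kappa_y$. Take $\delta=1/(8C')$. Together with~\eqref{eq:zero}, this gives $V_{\rm avg}\le c$.

Suppose that $e\in I_0$. Play regularly, and begin by reading until a stop state appears. After each expiry, use the plan with payoff $\eta$ if $U_y(n)<\eta$, and the look with payoff $U_y(n)$ otherwise. Since $U_y(n)\to0$ and $n$ is unbounded, every cycle has conditional mean balance at least
\[
\min_y\E\big(\eta-U_y(n)\big)^+>0 .
\]
Cycles have uniformly bounded conditional mean length, so their expected number grows linearly in $N$. Hence $V_{\rm avg}>c$.
\end{IEEEproof}

In the remaining lemma, the \emph{gain} of a frame is its nominal reward, plus $\Gamma\tau$ if the node holds a ticket at its end, minus $\tau$ if it held one at its start. The extra payment for reading $o$ or $f$ is not counted.

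\begin{lem}\label{lem:frame}
Let $\delta=0$, and let $M$ exceed a computable bound. Given any past, regular play of a frame has expected gain $2m$. The first irregular action in the frame lowers the conditional expected gain by at least $1/4$, whatever follows it. The one exception is a reading with a ticket, which lowers it by at least $1/4$ times the probability of a stop state.
\end{lem}

\begin{IEEEproof}
Call a harvest \emph{risky} if it may pay $-M$. The first risky harvest in a frame pays $-M$ with conditional probability at least $1/2$. Indeed, it either pays $-M$ surely, or guesses an unseen fair coin, or guesses an unread stop state. All other contributions to the gain are bounded in terms of $m$ and $\tau$. For large $M$, a risky harvest is therefore worse by at least $1$ than sleeping through the rest of the frame, and we may exclude such harvests.

Under both criteria, a ticket held after the last block contributes $\tau\ge1$ if it is used, and nothing if it lapses. So an entry has net price $3/4$ without a ticket and $3/4+\tau$ with one. With a ticket, an entry thus loses at least $3/4$.

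Without a ticket, the best expected yields of a block are as follows.
\begin{center}
\begin{tabular}{l|cc}
Action in the signal slot & No entry & Entry\\\hline
Sleep & $0$ & $1/4$\\
Channel 1 & $2$ & $7/4$\\
Channel 2, after reading this block's state & $3$ & $13/4$
\end{tabular}
\end{center}
In the second row, the good slots of channels 1 and 3 coincide with probability $1/2$. The entry then brings only $1/2$ on average, at the price $3/4$. In the other rows, the node does not know the coin of channel 1, and it always collects the reward of channel 3.

Regular play takes the best available option, and every other option is worse by at least $1/4$. Missing a good slot that regular play would harvest loses at least $1$. Reading a stop state without a ticket adds $13/4-2-5/4=0$ to the gain. Reading it with a ticket adds at most $3-2-5/4=-1/4$. Reading a continuation state adds nothing.
\end{IEEEproof}

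\section{A single channel with an unlimited battery}\label{sec:bat}

The battery level can take the place of the clock. The probability of running empty satisfies a linear recurrence in the battery level, and small changes to the distribution of a single reward pick out any solution of this recurrence.

\begin{thm}\label{thm:bat}
Given one channel with integer rewards, an initial energy $E_0$ and a rational number $c$, it is undecidable whether $V_{\rm bat}>c$.
\end{thm}

\begin{IEEEproof}
Given $e$, let $\Phi(z)=\Phi_0(e,z)$. Let $\mathcal H$ be the rational span of the constant $1$, the coordinates of $z$, and $\Phi(z)-|z|^2$.

\emph{A random walk.} For $h\in\mathcal H$, the sequence $(-1)^Eh(z(E))$ is a combination of powers $\zeta^E$. The numbers $\zeta$ lie in a fixed finite subset of $\mathbb Q(\mathrm i)$ that is closed under conjugation. They have modulus one, and none equals $1$, by the independence of the $\omega_j$. These sequences are therefore annihilated by a monic rational polynomial $Q$ that is positive on $[0,\infty)$.

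By P\'olya's theorem~\cite{hlp}, all coefficients of $(1+s)^\ell Q(s)$ are positive for some $\ell$. Multiplying by $s-\theta$, for a large rational $\theta$, gives a polynomial $s^K-\sum_{j=1}^K\alpha_js^{K-j}$ with every $\alpha_j>0$. Choose a rational $\rho>0$ so small that the numbers $a_j=\alpha_j\rho^j$ strictly decrease and sum to at most $1/2$. Then every $f_h(E)\triangleq(-\rho)^Eh(z(E))$ satisfies
\begin{equation}\label{eq:rec}
f(E)=\sum_{j=1}^Ka_jf(E-j).
\end{equation}

Let $\psi(E)=1$ for $E\le0$, and extend $\psi$ to $E\ge1$ by~\eqref{eq:rec}. Let $q$ be the distribution on $\{-K,\dotsc,1\}$ with weights proportional to $1$ at $1$, to $1$ at $0$, and to $a_j-a_{j+1}$ at $-j$, where $a_{K+1}=0$. It has full support and positive mean. Subtracting~\eqref{eq:rec} at $E$ from~\eqref{eq:rec} at $E+1$ gives
\[
\sum_jq_j\psi(E+j)=\psi(E)\qquad(E\ge1).
\]
Since also $\psi(E)\to0$, the function $\psi$ is the ruin probability of the walk with increments $q$. In particular it is nonincreasing, and~\eqref{eq:rec} gives
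\begin{equation}\label{eq:half}
\psi(E-K)\ge2\psi(E)\qquad(E\ge1).
\end{equation}

\emph{Perturbed increments.} The difference $\psi(E)-\psi(E-1)$ vanishes for $E\le0$, is nonzero at $E=1$, and satisfies~\eqref{eq:rec} for $E\ge2$. Its shifts by $2-K,\dotsc,1$ have a nonsingular triangular matrix of values at $E=0,\dotsc,K-1$. They thus span the solutions of~\eqref{eq:rec} on $E\ge0$. So there are rational $\sigma^h_{-K},\dotsc,\sigma^h_1$ with sum zero and $f_h(E)=\sum_j\sigma^h_j\psi(E+j)$.

We use finitely many $h$. For a common small rational $\delta>0$, each $q^h\triangleq q-\delta\sigma^h$ is a distribution, and
\begin{equation}\label{eq:pert}
\sum_jq^h_j\psi(E+j)=\psi(E)-\delta\rho^Eh(z(E))\qquad(E\ge2\text{ even}).
\end{equation}

\emph{The channel.} Take an even $E_0>K+2$ and $M=K+2$. The channel passes through three stages.
\begin{enumerate}
\item It pays $2$ in each of $N$ slots, where $\PR(N=n)=2^{-n}$ for $n\ge1$. The state indicates whether the slot is the last of this stage.
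\item It runs a chain $Y$, which moves once per frame. A frame consists of an entry slot and a closing pair. The stage ends after the first frame in which $Y=\dagger$.
\item It pays independent rewards with distribution $q$ forever. The state is the current reward.
\end{enumerate}

In the first frame of stage 2, $Y$ is uniform on $k$ cards, $k$ anticards and a state $*$. Every state $y$ other than a card has a label $h_y\in\mathcal H$. The label of $*$ is $\Phi-|z|^2$, and $*$ is followed by $\dagger$. Anticards and $\dagger$ have label $0$. Card $i$ is followed by a chain whose mean label after $n$ frames is $2z_i\cdot v_n-|v_n|^2$. Anticard $i$ is followed by a copy of this chain with opposite labels. For a small rational $\lambda$, these chains come from Lemma~\ref{lem:embed}, applied to $1$, $n$ and $1+n^2$ with rates $\lambda$, $\lambda$ and $\lambda^2$.

The closing pairs pass on a ticket as in Section~\ref{sec:one}. Their good slot pays $0$, except in the last frame, where it pays $2$. In a state $y$ other than a card, the entry slot yields a ticket and pays $\xi-2$, where $\xi$ is drawn afresh from $q^{h_y}$. For a card, the entry slot pays $0$, and the closing coin is drawn only after it. A card thus yields no ticket.

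\emph{The value.} Harvesting throughout stage 1 is optimal, since it gives more energy and more information than any alternative. It leaves the even level $E=E_0+2N$. In stage 3 sleeping cannot help, and the best success probability from level $E'$ is $1-\psi(E')$.

The only positive reward in stage 2 is the final $2$. Consider the first harvest after stage 1 or after seeing a card, and condition on where it falls.
\begin{itemize}
\item In stage 3, it is a step of the walk and is worth $1-\psi(E)$.
\item In a closing pair, it loses $M$ with probability $1/2$. The node then reaches stage 3 with at most $E-K$ units, if at all. By~\eqref{eq:half}, the harvest is worth at most $1-\psi(E)$.
\item In the entry slot of a state $y$ other than a card, it leaves the battery positive. The best continuation follows the ticket and reaches stage 3 with $E+\xi$ units. By~\eqref{eq:pert}, the harvest is worth $1-\psi(E)+\delta\rho^Eh_y(z(E))$.
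\end{itemize}
Sleeping for a long time approaches the value $1-\psi(E)$. It follows that card $i$ is worth $1-\psi(E)+\delta\rho^E\beta_i(z(E))$. If the first entry slot is skipped, the labels at any later entry slot have mean zero. Comparing the two choices in the first entry slot and using~\eqref{eq:beta}, the value after stage 1 is
\[
1-\psi(E)+\frac{\delta\rho^E}{2k+1}\max\big\{0,\ \Phi(z(E))-\Delta(z(E))\big\}.
\]

Let $c=1-\sum_{n\ge1}2^{-n}\psi(E_0+2n)$, which is a computable rational number by~\eqref{eq:rec}. Every even $E>E_0$ has positive probability. By Lemma~\ref{lem:dio}, $V_{\rm bat}>c$ exactly when $e\in I_0$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:end}

\subsection{Conclusions}

We examined how far the exact solution of the two-state harvesting problem extends. For one channel with many levels and discounted reward, a table of sleeping times remains optimal, and computing the solution is equivalent to the Positivity Problem. For three channels and discounted reward, there may be no computable optimal policy at all. Exact comparison of the optimal value with a rational number is undecidable for three channels under both classical criteria, and for one channel with an unlimited battery. All of this holds although the sources are known, uncontrolled and observed without noise. Exact structural results for these extensions must therefore restrict the chains.

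\subsection{Future Work}

The case of two channels remains open. Our three-channel construction needs one channel that is harvested constantly and two whose ages are unbounded.

The proofs also rely on a common frame timing and on large state spaces. We do not know whether undecidability persists for chains that are both irreducible and aperiodic, or for several non-identical two-state channels.

\end{document}
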